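# On the exact regularity needed for the oracle property of the empirical conditional copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the simplifying assumption, Portier and Segers showed that the empirical conditional copula is asymptotically equivalent, on interior squares, to an oracle that knows the conditional margins. They require continuous, increasing estimators of the margins with uniform error $o_{\mathbb P}(n^{-1/4})$, whose quantile curves have a Hölder derivative. We determine how far the last requirement can be relaxed.

The covariate ranges over $[0,1]^d$, the densities obey the usual upper and lower bounds, and the copula is twice continuously differentiable on the open square. If the $d$-th derivatives of the true and estimated quantile curves have modulus of continuity $\omega$, then the oracle property holds for all such estimators if and only if $\omega(t)\log^{3/2}(1/t)\to0$. For $d=1$, a Lipschitz shift of size $n^{-0.49}$ of the smoothed local linear estimator can raise the error of the copula estimator to the exact order $n^{-1/2}(\log n)^{3/4}$. In contrast, the curves need no regularity if each margin is estimated from its own response and ties are negligible.

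We also prove that, for a bounded density that is bounded below on a slab, the subgraphs of functions with this regularity form a Donsker class if and only if $\sum_k k^{-1/4}\omega(2^{-k})^{1/2}<\infty$.

**Keywords:** Donsker class; Empirical copula process; Lower bound; Modulus of continuity; Simplifying assumption.

## 1 Introduction

Consider two responses $Y_1,Y_2$ and a covariate $X$. Suppose that the conditional distribution functions $F_j(y|x)=\Pr(Y_j\le y\mid X=x)$ are continuous in $y$. Each variable $U_j=F_j(Y_j|X)$ is then uniform on $(0,1)$ and independent of $X$. The *simplifying assumption* of pair-copula constructions asks for more:
$$(U_1,U_2)\text{ is independent of }X. \tag{1.1}$$
In that case the distribution function $C$ of $(U_1,U_2)$ is the conditional copula of the responses, whatever the value of the covariate.

To estimate $C$ from an independent sample $(X_i,Y_{i1},Y_{i2})$, $i=1,\dots,n$, one estimates the margins by some $\hat F_{n,j}$ and computes the empirical copula $\hat C_n$ of the pseudo-observations $\hat F_{n,j}(Y_{ij}|X_i)$. Hobæk Haff and Segers (2015) conjectured that this gives the rate $n^{-1/2}$. Gijbels, Omelka and Veraverbeke (2015) proved it under high-level conditions, which they verified for structured margins. Neumeyer, Omelka and Hudecová (2019) treat location–scale time series, and Neumeyer and Omelka (2023) develop a general differentiability approach.

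For fully nonparametric margins and a scalar covariate, Portier and Segers (2018, Theorem 2.1) proved the *oracle property*: on interior squares, $\hat C_n$ is within $o_{\mathbb P}(n^{-1/2})$ of the empirical copula of the unobserved pairs $(U_{i1},U_{i2})$. Their theorem covers all continuous, increasing estimators with uniform error $o_{\mathbb P}(n^{-1/4})$ whose quantile curves $x\mapsto\hat F_{n,j}^-(u|x)$ have a Hölder derivative. The last condition places the subgraphs of the curves in a Donsker class, and it is the reason why they smooth in both $x$ and $y$. In their Section 3.4, they point out that the Donsker property is lost for Lipschitz curves. This leaves open whether only the proof breaks down or the conclusion too.

**Example 1.1.** Let $X$ be uniform on $(0,1)$ and let $Y_j=X+e_j$, where $(e_1,e_2)$ is a nondegenerate Gaussian pair independent of $X$. Estimate both margins by the smoothed local linear method of Portier and Segers. Then shift the first estimated margin horizontally by a function $r(x)$, chosen to maximize $\hat C_n(1/2,1/2)$ among all $1$-Lipschitz functions with $|r|\le n^{-0.49}$. The shift is much smaller than the nonparametric estimation error. Yet, by Corollary 3.2, the error of $\hat C_n(1/2,1/2)$ is now of exact order $n^{-1/2}(\log n)^{3/4}$.

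We allow a covariate of any dimension $d$ and measure regularity by a modulus of continuity $\omega$ for the derivatives of order $d$. Under the conditions on the distribution stated in Sections 2 and 4, we prove three results.

1. The theorem of Portier and Segers holds with the modulus $\omega$ if and only if $\omega(t)\log^{3/2}(1/t)\to0$ as $t\to0$. Otherwise it fails at every distribution that satisfies its assumptions. For $\omega(t)\asymp\log^{-\beta}(1/t)$ with $0\le\beta<3/2$, the worst error is of exact order $n^{-1/2}(\log n)^{3/4-\beta/2}$.
2. If each margin is estimated from the covariate and its own response, and ties are negligible, then uniform error $o_{\mathbb P}(n^{-1/4})$ suffices by itself.
3. The subgraphs form a Donsker class if and only if $\sum_k k^{-1/4}\omega(2^{-k})^{1/2}<\infty$. On the logarithmic scale, this means $\beta>3/2$.

The third result concerns a classical borderline. The subgraph class is Donsker for Hölder moduli, and it is not Donsker if the derivatives of order $d$ are merely bounded (Dudley, 1982, 1999). Entropy bounds do not locate the transition: the bracketing criterion requires $\beta>2$, while Sudakov's inequality excludes only $\beta=0$. See also Han (2021, Remark 2.4) for the logarithmic gap in general bounds at critical entropy. The order $(\log n)^{3/4}$ for planar Lipschitz curves is known from matching theory (Shor, 1986; Leighton and Shor, 1989; Talagrand, 1994). We know of no earlier necessary and sufficient condition on $\omega$, for either the Donsker property or the oracle property.

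The proofs build on three existing ideas. Refining a curve scale by scale, with its slope controlled as a stopped martingale, goes back to Dudley (1982) and Shor (1986). Gaining on the entropy integral through square summability across scales is the idea behind the bounds of Leighton and Shor (1989) and Talagrand (1994). Conditioning on one response, so as to treat its fitted model as fixed, is used for conditional independence tests by Shah and Peters (2020) and Petersen and Hansen (2021).

Our lower bound shows which estimators of the margins a plug-in theorem can admit. It is not a minimax bound for estimating $C$, and the estimator in Example 1.1 is designed to fail. We do not treat the boundary of the unit square.

Section 2 states the characterization and Section 3 presents the counterexample. Section 4 contains the results on subgraph classes. All proofs are in the appendices.

## 2 Empirical conditional copula

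### 2.1 Set-up and definitions

Let $X$ take values in $S=[0,1]^d$. Write $F^-(u)=\inf\{y:F(y)\ge u\}$, and put
$$U_{ij}=F_j(Y_{ij}|X_i),\qquad \hat U_{ij}=\hat F_{n,j}(Y_{ij}|X_i).$$
Let $\hat G_{n,j}$ and $\hat G^{(or)}_{n,j}$ be the empirical distribution functions of $(\hat U_{ij})_{i\le n}$ and $(U_{ij})_{i\le n}$, respectively. Define
$$\hat I_{ij}(u)=\mathbf 1\{\hat U_{ij}\le \hat G_{n,j}^-(u)\},\qquad I_{ij}(u)=\mathbf 1\{U_{ij}\le \hat G_{n,j}^{(or)-}(u)\}.$$
The empirical conditional copula and its oracle version are
$$\hat C_n(\mathbf u)=\frac1n\sum_{i=1}^n\hat I_{i1}(u_1)\hat I_{i2}(u_2),\qquad \hat C_n^{(or)}(\mathbf u)=\frac1n\sum_{i=1}^nI_{i1}(u_1)I_{i2}(u_2).$$
We study the difference $\mathbb D_n=n^{1/2}(\hat C_n-\hat C_n^{(or)})$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(t)/t$ is nonincreasing. In particular, $\omega(t)\ge t$ for $t\le1$. Examples, for $t\le1$, are $t^\delta$ with $0<\delta\le1$, the constant $\omega_0=1$, and
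$$\omega_\beta(t)=\{1+\beta^{-1}\log(1/t)\}^{-\beta},\qquad\beta>0.$$

Consider the $d$ times continuously differentiable functions $q:S\to\mathbb R$ such that
$$\|\partial^\alpha q\|_\infty\le M\quad(|\alpha|\le d),\qquad |\partial^\alpha q(x)-\partial^\alpha q(x')|\le2M\omega(|x-x'|)\quad(|\alpha|=d). \tag{2.1}$$
Let $\mathcal C_M^\omega$ be their uniform closure, which is a compact set. For $d=1$ and $\omega=\omega_0$, it consists of the $M$-Lipschitz functions bounded by $M$. Put
$$\lambda(t)=\omega(t)^{1/2}\log^{3/4}(1/t),\qquad 0<t<1.$$

The letters $A$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. The probability space is complete. Suprema of jointly Borel functions over compact metric spaces are therefore measurable, and maximizers, when they exist, can be chosen measurably.

### 2.2 The oracle property

Following Portier and Segers, we label conditions on the distribution by G and conditions on the estimators by H. For $0<\gamma<1/2$, write $J_{j,\gamma}(x)=[F_j^-(\gamma|x),F_j^-(1-\gamma|x)]$.

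**(G1)** The covariate has a density with $0<b\le f_X\le M$ on $S$. Each $F_j(\cdot|x)$ has a density $f_j(\cdot|x)\le M$. For every $\gamma$ there is $b_\gamma>0$ such that $f_j(\cdot|x)\ge b_\gamma$ on $J_{j,\gamma}(x)$, for all $x$ and $j$.

**(G2)** The copula $C$ is twice continuously differentiable on $(0,1)^2$. Its first partial derivatives are denoted by $\dot C_1,\dot C_2$.

The following conditions refer to one margin $j$ and are required for every $\gamma$.

**(H1)** With probability tending to one, all the functions $\hat F_{n,j}(\cdot|x)$, $x\in S$, are continuous, and strictly increasing on $J_{j,\gamma}(x)$.

**(H2)** $\sup_{x,y}|\hat F_{n,j}(y|x)-F_j(y|x)|=o_{\mathbb P}(n^{-1/4})$.

**(H3$_\omega$)** There is $M_1$ such that, with probability tending to one, $\hat F_{n,j}^-(u|\cdot)\in\mathcal C^\omega_{M_1}$ for all $u\in[\gamma,1-\gamma]$.

For $d=1$ and $\omega(t)=t^\delta$, these are the three high-level conditions of Portier and Segers.

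Call $\hat F_{n,j}$ *separate* if it is a function of $(X_i,Y_{ij})_{i\le n}$ only. The size of ties among the pseudo-observations is measured by
$$T_{n,j}(u)=n^{1/2}\{\hat G_{n,j}(\hat G_{n,j}^-(u))-u\}\ge0.$$

**(H4)** The estimator $\hat F_{n,j}$ is separate, and $\sup_{u\in[\gamma,1-\gamma]}T_{n,j}(u)=o_{\mathbb P}(1)$.

**Theorem 2.1.** *Assume (1.1), (G1) and (G2). Suppose that each of the two estimators satisfies (H2), together with either (H4) or both (H1) and (H3$_\omega$). Then, for every $\gamma\in(0,1/2)$,*
$$\sup_{\mathbf u\in[\gamma,1-\gamma]^2}|\mathbb D_n(\mathbf u)|=O_{\mathbb P}\{\lambda(n^{-1/(16d)})\}+o_{\mathbb P}(1).$$
*If both estimators satisfy (H2) and (H4), the supremum is $o_{\mathbb P}(1)$.*

Under (G2), the process $n^{1/2}(\hat C_n^{(or)}-C)$ converges weakly in $\ell^\infty([\gamma,1-\gamma]^2)$ to
$$\mathbb C(\mathbf u)=\mathbb B(\mathbf u)-\dot C_1(\mathbf u)\mathbb B(u_1,1)-\dot C_2(\mathbf u)\mathbb B(1,u_2),$$
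where $\mathbb B$ is a $C$-Brownian bridge. This follows from the usual argument (Segers, 2012), which on an interior square uses the derivatives only near that square.

**Theorem 2.2.** *Let $\omega$ be a modulus. Fix any distribution that satisfies (1.1), (G1) and (G2), and whose true margins satisfy (H3$_\omega$). The following statements are equivalent.*

*(i) $\omega(t)\log^{3/2}(1/t)\to0$ as $t\to0$.*

*(ii) For all estimators satisfying (H1), (H2) and (H3$_\omega$), and all $\gamma\in(0,1/2)$, we have $\sup_{[\gamma,1-\gamma]^2}|\mathbb D_n|=o_{\mathbb P}(1)$.*

*(iii) For all such estimators and all $\gamma\in(0,1/2)$, we have $n^{1/2}(\hat C_n-C)\rightsquigarrow\mathbb C$ in $\ell^\infty([\gamma,1-\gamma]^2)$.*

The assumption on the true margins only excludes a vacuous case. Without it, no estimators satisfy the three conditions, by Fact A.1.

## 3 Shifted estimators of the conditional margins

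### 3.1 Definition of the shifted estimator

We start from separate pilot estimators $\tilde F_{n,1},\tilde F_{n,2}$ that satisfy a quantitative form of (H1).

**(H1′)** Condition (H1) holds. Moreover, for every $\gamma$ there is $L_\gamma$ such that, with probability tending to one, all difference quotients of $\tilde F_{n,j}(\cdot|x)$ on $J_{j,\gamma}(x)$, $x\in S$, lie in $[1/L_\gamma,L_\gamma]$.

Fix $\theta\in(1/4,1/2)$ and $\mathbf u^\circ\in(0,1)^2$, and put
$$\mathcal R_n=\{r\in\mathcal C_1^\omega:\|r\|_\infty\le n^{-\theta}\}.$$
For $r\in\mathcal R_n$, let $\hat C_n^r$ be the empirical conditional copula based on the margins $\tilde F_{n,1}(y-r(x)|x)$ and $\tilde F_{n,2}(y|x)$. Since $\hat C_n^r(\mathbf u^\circ)$ takes finitely many values, it has a maximizer $\hat r_n\in\mathcal R_n$. Define
$$\hat F_{n,1}(y|x)=\tilde F_{n,1}(y-\hat r_n(x)|x),\qquad\hat F_{n,2}=\tilde F_{n,2}. \tag{3.1}$$
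The construction uses only the data and the pilot estimators.

### 3.2 Failure of the oracle property

**Theorem 3.1.** *Assume (1.1), (G1), (G2) and $0<\dot C_1(\mathbf u^\circ)<1$. Let the pilot estimators be separate and satisfy (H1′), (H2) and (H3$_\omega$). Then the estimators (3.1) satisfy (H1), (H2) and (H3$_\omega$), and there is $c>0$ such that*
$$\mathbb D_n(\mathbf u^\circ)\ge c\,\omega(1/n)^{1/2}(\log n)^{3/4}-o_{\mathbb P}(1).$$

A suitable point $\mathbf u^\circ$ always exists. Otherwise the continuous function $\dot C_1$ would be identically $0$ or identically $1$ on $(0,1)^2$, contradicting $\int_0^1\dot C_1(u,v)\,du=v$.

**Corollary 3.2.** *Let $d=1$. Assume (1.1) and the conditions of Theorem 3.1 of Portier and Segers (2018), with covariate support $(0,1)$, and take their smoothed local linear estimators as pilots. Let $\omega=\omega_\beta$ with $0\le\beta<3/2$, and suppose that $0<\dot C_1(\mathbf u^\circ)<1$. Then, for the estimators (3.1), the ratio*
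$$\frac{\hat C_n(\mathbf u^\circ)-C(\mathbf u^\circ)}{n^{-1/2}(\log n)^{3/4-\beta/2}}$$
*is $O_{\mathbb P}(1)$ and exceeds a positive constant with probability tending to one.*

### 3.3 Further comments

**Smoothing in the response direction.** For separate estimators, the proof of Theorem 2.1 uses only the pseudo-observations. Ties can be broken by index, through an arbitrarily small perturbation, and then $T_{n,j}\le n^{-1/2}$. With this convention, local linear, Nadaraya–Watson and nearest-neighbour estimators have the oracle property whenever they satisfy (H2) and are tuned on their own margin. No smoothing in $y$ is needed.

**More accurate margins.** Strengthening (H2) to $O_{\mathbb P}(n^{-\theta})$ for a fixed $\theta\in(1/4,1/2)$ leaves Theorem 2.2 unchanged. Indeed, its proof applies Theorem 3.1 with the true margins as pilots, and the resulting estimators have uniform error at most $Mn^{-\theta}$.

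**The Donsker property is not quite necessary.** Suppose that $\omega(t)\asymp\log^{-3/2}(1/t)\{\log\log(1/t)\}^{-a}$ near zero. The oracle property is guaranteed if and only if $a>0$. By Theorem 4.1 below, the subgraph class is Donsker if and only if $a>2$.

## 4 Auxiliary results on classes of subgraphs

This section does not involve copulas. Let $(X_i,Y_i)$ be independent, with a common law $P$ on $S\times\mathbb R$ that has a bounded density $f$. Define
$$\mathbb G_n(q)=n^{-1/2}\sum_{i=1}^n\big[\mathbf 1\{Y_i\le q(X_i)\}-P\{y\le q(x)\}\big],\qquad \Gamma_n=\sum_{1\le k\le\log_2n}k^{-1/4}\omega(2^{-k})^{1/2}.$$

**Theorem 4.1.** *Let $\omega$ be a modulus and let $M>0$. For large $n$,*
$$\mathbb E\sup_{q\in\mathcal C^\omega_M}|\mathbb G_n(q)|\le A\,\Gamma_n.$$
*Suppose in addition that $f\ge b$ on $S\times[-b,b]$ for some $b>0$. Then the expectation is also at least $c\,\Gamma_n$ for large $n$, and the subgraphs of $\mathcal C_M^\omega$ form a $P$-Donsker class if and only if*
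$$\sum_{k=1}^\infty k^{-1/4}\omega(2^{-k})^{1/2}<\infty. \tag{4.1}$$

For the copula, we need local versions of both bounds in which the points carry marks.

**Proposition 4.2.** *Let $(X_i,Y_i,\zeta_i)$ be independent and identically distributed, with $(X_i,Y_i)\sim P$ and $|\zeta_i|\le1$. Put*
$$Z_n(q)=n^{-1/2}\sum_{i=1}^n\big[\zeta_i\mathbf 1\{Y_i\le q(X_i)\}-\mathbb E\,\zeta_i\mathbf 1\{Y_i\le q(X_i)\}\big].$$
*There is $A$, depending only on $d$, $M$ and $\|f\|_\infty$, with the following property. Let $n\ge A$, and let $K\ge1$ be an integer with $2^{Kd}\le n^{1/16}$. With probability at least $1-A\exp(-2^{Kd})$, all $q,q'\in\mathcal C_M^\omega$ satisfy*
$$|Z_n(q)-Z_n(q')|\le A\Big\{(2^{Kd}\|q-q'\|_\infty)^{1/2}+\sum_{K\le k\le\log_2n}(k-K+1)^{-1/4}\omega(2^{-k})^{1/2}\Big\}. \tag{4.2}$$

The lower bound requires some notation. Let $h_k=16^{-k}$ and $S_0=\{x\in S:x_1\le1/2\}$. For a cube $Q\subset S$ parallel to the axes, a function $p$ and a number $\tau>0$, define the band
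$$B(Q,p,\tau)=\{(x,z):x\in Q,\ |z-p(x)|\le\tau/2\}.$$

A *scheme* with parameter $\kappa\in(0,1]$ consists of levels $1\le K\le L$, a partition of $\{K,\dots,L\}$ into consecutive blocks $\mathcal I_1,\dots,\mathcal I_\ell$ with $|\mathcal I_{m+1}|=2|\mathcal I_m|$, and weights $w_m>0$ such that
$$w_{m+1}\le2w_m,\qquad\sum_{m'\ge m}w_{m'}\le\kappa\,\omega(h_{\max\mathcal I_m}). \tag{4.3}$$
For $k\in\mathcal I_m$, put
$$a_k=c_0w_m|\mathcal I_m|^{-1/2},\qquad\tau_k=a_kh_k^d.$$
Here $c_0\le1/3$ is a positive constant, depending only on $d$, that is specified in Appendix C.2. Note that $\tau_{k+1}\le\tau_k/8$.

**Proposition 4.3.** *There is $A_1$, depending only on $d$, such that every scheme admits a finite family $\mathcal Q\subset\mathcal C^\omega_{A_1\kappa}$ of functions, vanishing outside $S_0$ and bounded by $2\tau_K$, with the following property.*

*Let $(x_i,z_i)$, $i\le n$, be fixed points of $S\times\mathbb R$. Let the $\zeta_i$ be independent and centered, with $|\zeta_i|\le1$. Suppose that:*

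*(a) There is $\sigma>0$ such that, for each $k\in\{K,\dots,L\}$, each cube $Q\subset S$ of side $h_k/2$, and each $p\in\mathcal C^\omega_{A_1\kappa}$ with $\|p\|_\infty\le2\tau_K$,*
$$\sum_{i:(x_i,z_i)\in B(Q,p,\tau_k)}\operatorname{Var}\zeta_i\ \ge\ \sigma^2n\tau_kh_k^d\ \ge\ 1.$$

*(b) For each $q\in\mathcal Q$, a nonrandom set $N(q)\subset\{1,\dots,n\}$ is given. Among the indices with $x_i\in S_0$, it contains all those with $z_i\le q(x_i)-\tau_L/4$ and none with $z_i\ge q(x_i)+\tau_L/4$.*

*Then*
$$\mathbb E\max_{q\in\mathcal Q}\ n^{-1/2}\sum_{i\in N(q)}\zeta_i\ \ge\ \frac{\sigma c_0^{1/2}}{32}\sum_{m=1}^\ell|\mathcal I_m|^{3/4}w_m^{1/2}.$$

The tolerance in (b) is needed because the empirical copula ranks the pseudo-observations again after they have been perturbed. The next lemma supplies condition (a), even around a curve that depends on the data.

**Lemma 4.4.** *Fix $M',b'>0$ and $0<\theta'<1/2$. There is $c>0$ such that the following holds with probability tending to one. Every band $B(Q,p,\tau)$ on which $f\ge b'$, with $p\in\mathcal C_{M'}^{\omega_0}$ and $n^{-\theta'}\le\tau\le2^d\operatorname{vol}(Q)$, contains at least $c\,n\tau\operatorname{vol}(Q)$ sample points.*

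## Appendix A. Proofs of Theorems 2.1 and 2.2

Fix $\gamma$. Throughout, $\mathbf u$ ranges over $[\gamma,1-\gamma]^2$. By (H2), there are numbers $\varepsilon_n$ with $n^{-1/3}\le\varepsilon_n=o(n^{-1/4})$ such that, with probability tending to one, $\|\hat F_{n,j}-F_j\|_\infty\le\varepsilon_n$ for $j=1,2$.

### Preliminary step

**Fact A.1.** *Assume (G1), (H1) and (H2). With probability tending to one, for all $s\in[\gamma/2,1-\gamma/2]$ and all $x,y$, the numbers $\hat F_{n,j}(y|x)-s$ and $y-\hat F_{n,j}^-(s|x)$ have the same sign, and*
$$|\hat F_{n,j}^-(s|x)-F_j^-(s|x)|\le\varepsilon_n/b_{\gamma/4}.$$
*If (H3$_\omega$) also holds, then the true margin satisfies it as well.*

*Proof.* On $J_{j,\gamma/4}(x)$, the estimator is continuous and strictly increasing. Once $\varepsilon_n<\gamma/4$, it is smaller than $\gamma/2$ up to the left endpoint of this interval, and larger than $1-\gamma/2$ from the right endpoint on. Hence it crosses the level $s$ exactly once. At the crossing, $|F_j(y|x)-s|\le\varepsilon_n$, and (G1) gives the inequality. The last assertion follows because $\mathcal C^\omega_{M_1}$ is closed. ∎

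Define
$$\zeta_i(v)=\mathbf 1\{U_{i2}\le v\}-\dot C_1(U_{i1},v),\qquad\Delta_{ij}=\hat I_{ij}-I_{ij},$$
$$R_{n,1}(\mathbf u)=n^{-1/2}\sum_{i=1}^n\Delta_{i1}(u_1)\zeta_i(u_2),$$
and define $R_{n,2}$ by interchanging the two responses.

Let $\mathcal G_n$ be the $\sigma$-field generated by $(X_i,Y_{i1})_{i\le n}$. Up to null sets, it is also generated by $(X_i,U_{i1})_{i\le n}$. By (1.1), given $\mathcal G_n$, the marks $\zeta_i(v)$ are therefore independent, centered Bernoulli variables with parameters $\dot C_1(U_{i1},v)$.

**Lemma A.2.** *Under (G2) and (H2), uniformly in $\mathbf u$,*
$$\mathbb D_n(\mathbf u)=\sum_{j=1}^2\{R_{n,j}(\mathbf u)+\dot C_j(\mathbf u)T_{n,j}(u_j)\}+o_{\mathbb P}(1).$$

*Proof.* With probability tending to one, the following hold for all $\mathbf u$ and $j$:
$$|\hat G_{n,j}^{(or)-}(u_j)-u_j|\le\varepsilon_n,\qquad\#\{i:|U_{ij}-u_j|\le3\varepsilon_n\}\le An\varepsilon_n, \tag{A.1}$$
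$$\#\{i:|U_{i1}-u_1|\le3\varepsilon_n,\ |U_{i2}-u_2|\le3\varepsilon_n\}\le An\varepsilon_n^2. \tag{A.2}$$
The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The two counts follow from Chernoff's bound on a grid of mesh $\varepsilon_n$, since the density of $C$ is locally bounded and $n\varepsilon_n^2\ge n^{1/3}$.

Order statistics are $1$-Lipschitz for the maximum norm, so $|\hat G_{n,j}^--\hat G_{n,j}^{(or)-}|\le\varepsilon_n$. Consequently,
$$\hat I_{ij}(u_j)=I_{ij}(u_j)=\mathbf 1\{U_{ij}\le u_j\}\quad\text{whenever }|U_{ij}-u_j|>3\varepsilon_n. \tag{A.3}$$
Every index not counted in (A.2) thus satisfies
$$\hat I_{i1}\hat I_{i2}-I_{i1}I_{i2}=\Delta_{i1}\mathbf 1\{U_{i2}\le u_2\}+\Delta_{i2}\mathbf 1\{U_{i1}\le u_1\}.$$
The other indices cause an error $O(n^{1/2}\varepsilon_n^2)=o(1)$ in $\mathbb D_n$.

If $\Delta_{i1}(u_1)\ne0$, then (A.3) and (G2) give
$$\mathbf 1\{U_{i2}\le u_2\}=\zeta_i(u_2)+\dot C_1(\mathbf u)+O(\varepsilon_n).$$
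By (A.1), the remainders again contribute $O(n^{1/2}\varepsilon_n^2)$. Finally, $\sum_iI_{i1}(u_1)=\lceil nu_1\rceil$ almost surely, so
$$n^{-1/2}\sum_i\Delta_{i1}(u_1)=T_{n,1}(u_1)+O(n^{-1/2}).$$
The second margin is treated in the same way. ∎

When bounding $R_{n,1}$, we may restrict $u_2$ to the grid $\mathcal V_n=n^{-1}\mathbb Z\cap[\gamma,1-\gamma]$. Indeed, by (A.3) and (G2), moving $u_2$ to a nearest grid point $v$ changes $n^{1/2}R_{n,1}$ by at most
$$A+\#\{i:|U_{i2}-v|\le1/n\},$$
which is $O_{\mathbb P}(\log n)$ uniformly in $v$.

### First step: separate estimators

**Lemma A.3.** *Assume (1.1), (G2) and (H2). If $\hat F_{n,j}$ is separate, then $\sup_{\mathbf u}|R_{n,j}(\mathbf u)|=o_{\mathbb P}(1)$.*

*Proof.* Take $j=1$. The vector $(\Delta_{i1}(u_1))_{i\le n}$ is $\mathcal G_n$-measurable and depends on $u_1$ only through $\lceil nu_1\rceil$. By (A.1) and (A.3), on an event in $\mathcal G_n$ of probability tending to one, each of these vectors has at most $An\varepsilon_n$ nonzero entries. Apply Hoeffding's inequality given $\mathcal G_n$, with a union bound over at most $n^2$ pairs of a vector and a point of $\mathcal V_n$. The maximum is $O_{\mathbb P}\{(\varepsilon_n\log n)^{1/2}\}=o_{\mathbb P}(1)$. ∎

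### Second step: estimators with regular quantile curves

Suppose that $\hat F_{n,1}$ satisfies (H1), (H2) and (H3$_\omega$). Put
$$\hat q=\hat F_{n,1}^-(\hat G_{n,1}^-(u_1)|\cdot),\qquad q=F_1^-(\hat G_{n,1}^{(or)-}(u_1)|\cdot).$$
By Fact A.1 and (G1), with probability tending to one and for all $u_1$, both curves lie in a fixed class $\mathcal C^\omega_{M_1}$, they satisfy $\|\hat q-q\|_\infty\le A\varepsilon_n$, and
$$\Delta_{i1}(u_1)=\mathbf 1\{Y_{i1}\le\hat q(X_i)\}-\mathbf 1\{Y_{i1}\le q(X_i)\}.$$
Since the marks are conditionally centered, $R_{n,1}(u_1,v)=Z_n(\hat q)-Z_n(q)$, where $Z_n$ is formed with the marks $\zeta_i(v)$.

Apply Proposition 4.2 with $K=\lfloor(\log_2n)/(16d)\rfloor$ to each $v\in\mathcal V_n$. The total exceptional probability is at most $An\exp(-cn^{1/16})$. We obtain
$$\sup_{\mathbf u}|R_{n,1}(\mathbf u)|=O_{\mathbb P}\big\{(n^{1/16}\varepsilon_n)^{1/2}+\lambda(n^{-1/(16d)})\big\}+o_{\mathbb P}(1).$$

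Next, $n^{1/2}T_{n,1}(u_1)$ is at most the number of indices with $\hat U_{i1}=\hat G_{n,1}^-(u_1)$. By Fact A.1, these are the indices with $Y_{i1}=\hat q(X_i)$. Hence
$$T_{n,1}(u_1)\le|\mathbb G_n(\hat q)-\mathbb G_n(\hat q-1/n)|+Mn^{-1/2},$$
where $\mathbb G_n$ is based on $(X_i,Y_{i1})_{i\le n}$. Proposition 4.2, with marks equal to one and radius $M_1+1$, gives the same bound for $T_{n,1}$ as for $R_{n,1}$.

The same argument applies to the second margin. Together with Lemmas A.2 and A.3, this proves Theorem 2.1. ∎

### Proof of Theorem 2.2

Theorem 2.1 shows that (i) implies (ii), and (ii) implies (iii) by Slutsky's lemma.

Suppose that (i) fails. Since $\lambda(t)\le A\lambda(1/n)$ for $1/(n+1)<t\le1/n$ and $n\ge2$, the numbers $\lambda(1/n)$ stay away from zero along a subsequence. The true margins are admissible pilots in Theorem 3.1, because (G1) gives (H1′). Choose $\mathbf u^\circ$ with $0<\dot C_1(\mathbf u^\circ)<1$. We obtain estimators satisfying (H1), (H2) and (H3$_\omega$) such that, along the subsequence,
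$$n^{1/2}(\hat C_n-C)(\mathbf u^\circ)\ge n^{1/2}(\hat C_n^{(or)}-C)(\mathbf u^\circ)+c-o_{\mathbb P}(1).$$
Under (iii), $\mathbb C(\mathbf u^\circ)$ would then be stochastically at least as large as $\mathbb C(\mathbf u^\circ)+c$, which is impossible. ∎

## Appendix B. Proofs of Theorem 3.1 and Corollary 3.2

**Verification of the conditions.** A shift $r\in\mathcal R_n$ increases the uniform error by at most $Mn^{-\theta}=o(n^{-1/4})$, which gives (H2). It adds $r$ to every quantile curve, which gives (H3$_\omega$). Since $f_1\le M$, the interval $J_{1,\gamma/2}(x)$ contains the $\gamma/(2M)$-neighbourhood of $J_{1,\gamma}(x)$. Thus (H1) is preserved for large $n$.

Choose $\varepsilon_n$ as in Appendix A, large enough to serve for all $r\in\mathcal R_n$ at once. Let $r^*$ be any random element of $\mathcal R_n$, and let $R_{n,1}^{r^*}$ be the corresponding term in Lemma A.2. The tie terms in that lemma are nonnegative, and $R_{n,2}=o_{\mathbb P}(1)$ by Lemma A.3. Since $\hat r_n$ is a maximizer,
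$$\mathbb D_n(\mathbf u^\circ)\ge R_{n,1}^{r^*}(\mathbf u^\circ)-o_{\mathbb P}(1). \tag{B.1}$$

Along those $n$ for which $\lambda(1/n)<1/\log n$, the theorem follows by taking $r^*=0$ and using Lemma A.3. We may therefore assume that $\omega(1/n)\ge(\log n)^{-7/2}$.

**First step: choice of the scheme.** Fix $\theta<\theta_1<\theta_2<\theta'<1/2$, and fix $\kappa\le1$ with $A_1\kappa\le1/2$. Use a single block,
$$\mathcal I_1=\{k:n^{-\theta_2}\le h_k^d\le n^{-\theta_1}\},\qquad w_1=\kappa\,\omega(1/n).$$
Then (4.3) holds and, for large $n$,
$$|\mathcal I_1|\asymp\log n,\qquad n^{-\theta'}\le\tau_L\le\tau_K\le n^{-\theta_1}.$$
Let $\mathcal Q$ be the family given by Proposition 4.3.

We work on an event in $\mathcal G_n$, of probability tending to one, on which the following hold:

- The first pilot has the properties in (H1′), (H3$_\omega$) and Fact A.1 for levels in a fixed neighbourhood of $u_1^\circ$. All its shifts by elements of $\mathcal R_n$ have uniform error at most $\varepsilon_n$.
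- The bounds (A.1) hold for $j=1$.
- The sample $(X_i,Y_{i1})_{i\le n}$ satisfies the conclusion of Lemma 4.4, for a large fixed $M'$ and a small fixed $b'$.
- For this sample, $\sup_{p\in\mathcal C^\omega_{M'}}|\mathbb G_n(p)|\le\log n$.

The last property follows from Theorem 4.1 and Markov's inequality, since $\Gamma_n\le A(\log n)^{3/4}$.

All curves and bands in the $(x,y)$-space below lie within $o(1)$ of the graph of $F_1^-(u_1^\circ|\cdot)$. By (G1), the density of $(X,Y_1)$ is bounded away from zero there.

**Second step: controlling the ranking.** For a function $p$, write
$$\mu(p)=\int F_1(p(x)|x)f_X(x)\,dx.$$
The map $s\mapsto\mu(\tilde F_{n,1}^-(s|\cdot))$ is continuous and strictly increasing near $u_1^\circ$, and it differs from $s$ by at most $\varepsilon_n$. Hence there is a $\mathcal G_n$-measurable level $s$, within $\varepsilon_n$ of $u_1^\circ$, such that $g=\tilde F_{n,1}^-(s|\cdot)$ satisfies $\mu(g)=u_1^\circ$.

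Fix a smooth function $\chi:S\to[0,1]$ that vanishes on $S_0$ but not everywhere. For $q\in\mathcal Q$, we have $|\mu(g+q)-u_1^\circ|\le2Mn^{-\theta_1}$. On $|t|\le n^{-\theta}$, the map $t\mapsto\mu(g+q+t\chi)$ is continuous and increases at a rate bounded away from zero. Since $\theta_1>\theta$, there is a unique $t(q)$ in this range such that
$$r_q=q+t(q)\chi\quad\text{satisfies}\quad\mu(g+r_q)=u_1^\circ.$$
For large $n$, we have $r_q\in\mathcal R_n$ for all $q\in\mathcal Q$.

Let $s_q$ be the empirical $u_1^\circ$-quantile of the pseudo-observations $\tilde F_{n,1}(Y_{i1}-r_q(X_i)|X_i)$. It is within $2\varepsilon_n$ of $u_1^\circ$. Put $g_q=\tilde F_{n,1}^-(s_q|\cdot)$. By Fact A.1, under the shift $r_q$, the indices with $\hat I_{i1}(u_1^\circ)=1$ form the $\mathcal G_n$-measurable set
$$N(q)=\{i:Y_{i1}\le g_q(X_i)+r_q(X_i)\}.$$

The subgraph of $g_q+r_q$ has empirical mass at least $u_1^\circ$, while that of $g_q+r_q-1/n$ has empirical mass less than $u_1^\circ$. Therefore
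$$|\mu(g_q+r_q)-\mu(g+r_q)|\le n^{-1/2}\log n+M/n.$$
By (H1′), the function $g_q-g$ has constant sign, and its absolute value is everywhere within constant factors of $|s_q-s|$. The lower bound on the density now gives
$$\max_{q\in\mathcal Q}\|g_q-g\|_\infty\le An^{-1/2}\log n=o(\tau_L).$$
Since $r_q=q$ on $S_0$, condition (b) of Proposition 4.3 holds for the points $(x_i,z_i)=(X_i,Y_{i1}-g(X_i))$.

**Third step: the lower bound.** Condition on $\mathcal G_n$ and use the marks $\zeta_i=\zeta_i(u_2^\circ)$. For indices in the bands of condition (a), we have $U_{i1}=u_1^\circ+o(1)$ uniformly. Since $0<\dot C_1(\mathbf u^\circ)<1$, the conditional variances of their marks are bounded away from zero. Lemma 4.4, applied to the curves $g+p$, yields condition (a) with a constant $\sigma$. Here we use that $n\tau_kh_k^d\ge n\tau_L^2\to\infty$.

Put
$$W_n=\max_{q\in\mathcal Q}\ n^{-1/2}\sum_{i=1}^n\big[\mathbf 1\{i\in N(q)\}-I_{i1}(u_1^\circ)\big]\zeta_i.$$
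The subtracted sum does not depend on $q$ and is conditionally centered. Proposition 4.3 therefore gives
$$\mathbb E(W_n\mid\mathcal G_n)\ge c\,|\mathcal I_1|^{3/4}w_1^{1/2}\ge c\,\lambda(1/n).$$

By (A.1) and (A.3), $W_n$ depends on at most $An\varepsilon_n$ marks. Changing one of them changes $W_n$ by at most $n^{-1/2}$. The Efron–Stein inequality gives $\operatorname{Var}(W_n\mid\mathcal G_n)\le A\varepsilon_n$, so that $W_n\ge c\lambda(1/n)-o_{\mathbb P}(1)$.

Finally, take $r^*=r_{q^*}$ in (B.1), where $q^*$ attains the maximum in $W_n$. Then $R^{r^*}_{n,1}(\mathbf u^\circ)=W_n$, which proves Theorem 3.1. ∎

**Proof of Corollary 3.2.** The conditions of Portier and Segers (2018) imply our (G1) and (G2), after extension by continuity to $[0,1]$. Their estimators are separate. By their Theorem 3.1, these estimators satisfy (H1), (H2) and (H3$_\omega$) for a Hölder modulus, hence also for $\omega_\beta$. By their Proposition 4.2, $\partial_y\tilde F_{n,j}$ converges uniformly in probability to $f_j$, which gives (H1′).

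Our Theorems 3.1 and 2.1 thus apply. Both $\lambda(1/n)$ and $\lambda(n^{-1/16})$ are of order $(\log n)^{3/4-\beta/2}$, which tends to infinity, whereas the error of the oracle is $O_{\mathbb P}(n^{-1/2})$. ∎

## Appendix C. Proofs of the results on classes of subgraphs

This appendix does not use Appendices A and B.

### C.1 Proof of Proposition 4.2

For fixed functions $g,g'$, the variance of $Z_n(g)-Z_n(g')$ is at most $\|f\|_\infty\|g-g'\|_{L_2(S)}$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|Z_n(g)-Z_n(g')|\le A\{(t\|g-g'\|_{L_2(S)})^{1/2}+tn^{-1/2}\}. \tag{C.1}$$

**First step: square summability across scales.** Let $q$ satisfy (2.1). Extend it across the face $x_1=0$ by $\sum_{l=1}^{d+1}c_lq(-x_1/l,x_2,\dots,x_d)$, where $\sum_lc_l(-1/l)^j=1$ for $0\le j\le d$. Treat the other faces successively in the same way. Then multiply by a smooth cutoff that equals one on $S$ and is supported in $(-1,2)^d$, and periodize. The result is a $4$-periodic extension that satisfies (2.1) with $AM$ in place of $M$.

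Let $q_0$ be the part of its Fourier series with frequencies $|\nu|_\infty\le1$. For $k\ge1$, let $q_k$ be the part with $2^{k-1}<|\nu|_\infty\le2^k$. Thus $q_k$ lies in a fixed space $E_k$ of dimension at most $A2^{kd}$. Put $\alpha_k=2^{kd}\|q_k\|_2$, the norm being taken over one period. We claim that
$$\sum_{l\ge k}\alpha_l^2\le A\,\omega(2^{-k})^2,\qquad k\ge0. \tag{C.2}$$

Let $k\ge1$, and write $\hat q(\nu)$ for the Fourier coefficients and $\mathbf e_j$ for the coordinate vectors. The left side of (C.2) is at most
$$A\sum_{j=1}^d\sum_{|\nu_j|>2^{k-1}}|\nu_j|^{2d}|\hat q(\nu)|^2\le A\sum_{j=1}^d2^k\int_0^{2^{-k}}\|\partial_j^dq(\cdot+t\mathbf e_j)-\partial_j^dq\|_2^2\,dt.$$
This inequality follows from Parseval's identity, because the average of $|e^{i\pi\nu_jt/2}-1|^2$ over $[0,2^{-k}]$ is bounded away from zero when $|\nu_j|>2^{k-1}$. Now (2.1) gives (C.2). The case $k=0$ follows because $\alpha_0\le A$.

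Let $\beta_k=\beta_k(q)$ be the smallest integer power of two that is at least
$$4^{-k}+\sum_{l\le k}4^{-(k-l)}\alpha_l+\sum_{l>k}2^{-(l-k)}\alpha_l.$$
For $l<k$, (C.2) gives $\alpha_l\le A2^{k-l}\omega(2^{-k})$. By Young's convolution inequality,
$$\sum_{l\ge k}\beta_l^2\le A\Big\{16^{-k}+\sum_{l\ge k}\alpha_l^2+\Big(\sum_{l<k}4^{-(k-l)}\alpha_l\Big)^2\Big\}\le A\,\omega(2^{-k})^2. \tag{C.3}$$
As $q$ varies, $\beta_k$ takes at most $A(k+1)$ values.

**Second step: chaining.** For $l\le k$, the function $q_l$ lies in the ball of $E_l$ with radius $2^{-ld}4^{k-l}\beta_k$. Replace it by a nearest point in a fixed minimal net of that ball with mesh $2^{-kd}2^{-(k-l)}\beta_k$. Let $\pi_kq$ be the sum of these points over $l\le k$. Then
$$\|q-\pi_kq\|_2\le2\cdot2^{-kd}\beta_k+\sum_{l>k}2^{-ld}\alpha_l\le3\cdot2^{-kd}\beta_k.$$
By the volume bound for nets, the logarithm of the number of possible functions $\pi_kq$ is at most
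$$\log\{A(k+1)\}+A\sum_{l\le k}2^{ld}(k-l+1)\le A2^{kd}.$$

Put $\eta=\omega(n^{-1/(8d)})\in[n^{-1/8},1]$. Let $J$ be the largest integer with $2^{Jd}\le(n\eta/\log n)^{1/2}$. For large $n$, we have $n^{1/8}\le2^{Jd}\le n^{1/2}$, and hence $J\ge K$.

Apply (C.1), with $t$ a large multiple of $2^{kd}$, to all possible pairs $(\pi_kq,\pi_{k-1}q)$ with $K<k\le J$. Apply it likewise, at level $K$, to all possible pairs $(\pi_Kq,\pi_Kq')$. Outside an event of probability $A\exp(-2^{Kd})$, all $q,q'$ satisfying (2.1) obey
$$|Z_n(\pi_Jq)-Z_n(\pi_Jq')|\le A\Big[(2^{Kd}\|q-q'\|_\infty)^{1/2}+\sum_{k=K}^J\{\beta_k(q)^{1/2}+\beta_k(q')^{1/2}\}+\eta^{1/2}\Big]. \tag{C.4}$$

Denote the sum in (4.2) by $\Sigma$. Split $\{K,\dots,J\}$ into the blocks $2^m\le k-K+1<2^{m+1}$. By Hölder's inequality and (C.3), the sum of $\beta_k^{1/2}$ over a nonempty block is at most
$$A2^{3m/4}\omega(2^{-(K+2^m-1)})^{1/2}\le A\sum_{2^{m-1}<l\le2^m}l^{-1/4}\omega(2^{-(K+l-1)})^{1/2}.$$
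Hence the sum in (C.4) is at most $A\Sigma$. Also, the terms of $\Sigma$ with $k\le(\log_2n)/(8d)$ show that
$$\Sigma\ge c\,\eta^{1/2}(\log n)^{3/4}. \tag{C.5}$$

**Third step: the end of the chain.** On each dyadic cube of side $2^{-J}$, approximate $q$ by a Taylor polynomial of degree $d$, with coefficients rounded to multiples of $1/n$. The error is at most $A2^{-Jd}\eta$. It follows that $\mathcal C_M^\omega$ has a uniform $\rho$-net $\mathcal M$, consisting of functions that satisfy (2.1), with
$$\rho=A2^{-Jd}\eta,\qquad\log|\mathcal M|\le A2^{Jd}\log n.$$

Let $t$ be a large multiple of $2^{Jd}\log n$. Both $n^{1/2}\rho$ and $tn^{-1/2}$ are at most $A(\eta\log n)^{1/2}$. Moreover, $\|p-\pi_Jp\|_2\le A\rho$ for $p\in\mathcal M$, by (C.3). By Bernstein's inequality, outside an event of probability $A\exp(-2^{Jd})$, every $p\in\mathcal M$ satisfies
$$|Z_n(p)-Z_n(\pi_Jp)|+n^{-1/2}\#\{i:|Y_i-p(X_i)|\le\rho\}\le A(\eta\log n)^{1/2}.$$

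If $\|q-p\|_\infty\le\rho$, then $|Z_n(q)-Z_n(p)|$ is at most the second term on the left plus $An^{1/2}\rho$. Given $q,q'\in\mathcal C_M^\omega$, apply (C.4) to their nearest points in $\mathcal M$. Since $(2^{Kd}\rho)^{1/2}\le A\eta^{1/2}$, all additional errors are at most $A(\eta\log n)^{1/2}$. They are absorbed by (C.5). ∎

### C.2 Proof of Proposition 4.3

**First step: construction.** Choose a smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one on $[1/4,3/4]^d$. Write $\nabla^d$ for the vector of derivatives of order $d$. Let $A_0\ge1$ bound both $|\nabla^d\psi|$ and the Lipschitz constant of $\nabla^d\psi$, and set $c_0=1/(3A_0\sqrt d)$.

Let $\mathcal D_k$ be the partition of $S_0$ into $h_k^{-d}/2$ cubes of side $h_k$. For $Q\in\mathcal D_k$, let $\psi_Q$ be $\psi$ rescaled to $Q$, and let $Q^*$ be the concentric cube of half the side. We construct
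$$\varphi_k=\tau_k\sum_{Q\in\mathcal D_k}\xi_Q\psi_Q,\qquad p_k=\sum_{l=K}^k\varphi_l,\qquad p_{K-1}=0,$$
one level at a time. For $k\in\mathcal I_m$, put
$$\Lambda_k=\sum_{l\in\mathcal I_m,\ l<k}\nabla^d\varphi_l.$$
Call $Q\in\mathcal D_k$ *active* if $\sup_Q|\Lambda_k|\le w_m$. We require $\xi_Q\in\{-1,1\}$ if $Q$ is active, and $\xi_Q=0$ otherwise. Let $\mathcal Q$ be the set of all functions $q=p_L$ obtained in this way. Since $\tau_{k+1}\le\tau_k/8$,
$$\sum_{l>k}\tau_l\le\tau_k/7,\qquad\|p_k\|_\infty\le2\tau_K. \tag{C.6}$$

**Second step: regularity.** For $k\in\mathcal I_m$, the function $\nabla^d\varphi_k$ is bounded by $A_0a_k\le w_m$ and has Lipschitz constant at most $A_0a_k/h_k$. By the activity rule, every partial sum of these functions from the start of block $m$ is bounded by $2w_m$. Its Lipschitz constant is at most $w_m|\mathcal I_m|^{-1/2}/e_m$, where $e_m=h_{\max\mathcal I_m}$.

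Consider the increment of $\nabla^dp_k$ between two points at distance $t$. By (4.3), the blocks with $e_m\le t$ contribute at most $4\kappa\omega(t)$ in total. A block with $e_m>t$ contributes at most
$$\kappa|\mathcal I_m|^{-1/2}\,t\,\omega(e_m)/e_m\le\kappa|\mathcal I_m|^{-1/2}\omega(t),$$
and $\sum_m|\mathcal I_m|^{-1/2}\le4$. The increment is thus at most $8\kappa\omega(t)$.

Further, $|\nabla^dp_k|\le2\kappa$, and the derivatives of lower order are bounded by $A\sum_la_lh_l\le A\kappa$. Hence all the functions $p_k$ belong to $\mathcal C^\omega_{A_1\kappa}$.

**Third step: separation.** To each active cube $Q\in\mathcal D_k$, attach the band $B_Q=B(Q^*,p_{k-1},\tau_k)$. On $Q^*$ we have $p_k=p_{k-1}+\xi_Q\tau_k$. So $B_Q$ is at vertical distance at least $\tau_k/2$ from the graph of $p_k$.

By (C.6), all bands of later levels, and also the graph of the final function $q$, are within vertical distance $\tau_k/7$ of the graph of $p_k$. Bands of the same level lie over disjoint cubes. The bands attached to active cubes are therefore pairwise disjoint.

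Since $1/2-1/7>1/4$, condition (b) shows that $N(q)$ contains all indices of points in $B_Q$ if $\xi_Q=1$, and none of them if $\xi_Q=-1$.

**Fourth step: choice of the signs.** We now select $q\in\mathcal Q$ at random, revealing the marks level by level. Let $\mathcal F_{k-1}$ be generated by the marks and auxiliary random numbers used before level $k$. The active cubes of level $k$ and their bands are $\mathcal F_{k-1}$-measurable. By disjointness, these bands contain only unrevealed marks. Given $\mathcal F_{k-1}$, the unrevealed marks are independent and have their original laws.

For an active cube $Q\in\mathcal D_k$, reveal the marks in $B_Q$. Let $V_Q$ be their sum, and let $m_Q$ be a median of $V_Q$ given $\mathcal F_{k-1}$. Set $\xi_Q=1$ if $V_Q>m_Q$ and $\xi_Q=-1$ if $V_Q<m_Q$. In case of equality, randomize so that $\xi_Q$ is conditionally a fair sign.

Write $\mathbb E'$ for expectation given $\mathcal F_{k-1}$. Since $\mathbb E'V_Q=\mathbb E'\xi_Q=0$ and $|m_Q|\le\mathbb E'|V_Q-m_Q|$,
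$$\mathbb E'[V_Q\mathbf 1\{\xi_Q=1\}]=\tfrac12\mathbb E'|V_Q-m_Q|\ge\tfrac14\mathbb E'|V_Q|.$$
By (a), the conditional variance $v$ of $V_Q$ is at least one. Hence $\mathbb E'V_Q^4\le3v^2+v\le4v^2$, and Hölder's inequality gives $\mathbb E'|V_Q|\ge v^{1/2}/2$. Using (a) again,
$$\mathbb E'[V_Q\mathbf 1\{\xi_Q=1\}]\ge\tfrac18\,\sigma(na_k)^{1/2}h_k^d. \tag{C.7}$$

Each cube is active with probability at least $1/2$. To see this, let $Q\in\mathcal D_k$ with $k\in\mathcal I_m$, and fix $x\in Q$. The summands of $\Lambda_k(x)$ are martingale differences, so
$$\mathbb E|\Lambda_k(x)|^2\le|\mathcal I_m|A_0^2a_k^2\le w_m^2/9.$$
The oscillation of $\Lambda_k$ on $Q$ is at most $A_0a_k\sqrt d\sum_{l<k}h_k/h_l\le w_m/45$. If $Q$ is inactive, then $|\Lambda_k(x)|>w_m/2$, and this event has probability at most $4/9$.

At the end of the procedure, $q$ is $\mathcal F_L$-measurable and the unrevealed marks are still conditionally centered. By the third step and (C.7),
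$$\mathbb E\sum_{i\in N(q)}\zeta_i=\mathbb E\sum_{Q\text{ active}}V_Q\mathbf 1\{\xi_Q=1\}\ge\sum_{k=K}^L\frac{h_k^{-d}}2\cdot\frac12\cdot\frac{\sigma(na_k)^{1/2}h_k^d}8.$$
The result follows because $\sum_ka_k^{1/2}=c_0^{1/2}\sum_m|\mathcal I_m|^{3/4}w_m^{1/2}$. ∎

### C.3 Proof of Lemma 4.4

Divide $Q$ into congruent cubes $Q'$ with volume between $c_1\tau$ and $c_2\tau$. Choose the constant $c_2$ so small that, by Taylor's formula, $p$ is within $\tau/4$ of a polynomial $p'$ of degree less than $d$ on each $Q'$. The bands $B(Q',p',\tau/2)$ lie inside $B(Q,p,\tau)$. Each has probability at least
$$b'\tau\operatorname{vol}(Q')/2\ge cn^{-2\theta'}.$$

Bands over cubes around polynomials of degree less than $d$ form a Vapnik–Chervonenkis class, of dimension $V$, say. Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993) implies the following for every $\pi>0$: the probability that some member with $P$-mass at least $\pi$ receives less than half its expected number of points is at most $4(2n+1)^Ve^{-n\pi/16}$. For $\pi=cn^{-2\theta'}$, this tends to zero.

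Now sum over the cubes $Q'$, noting that a point belongs to at most $2^d$ of them. ∎

### C.4 Proof of Theorem 4.1

Write $\|\mathbb G_n\|$ for the supremum in the theorem. Its variance is at most one, by the Efron–Stein inequality. Note also that $\Gamma_n\ge\omega(1/2)^{1/2}\ge2^{-1/2}$ for $n\ge2$.

**Upper bound.** Apply Proposition 4.2 with marks equal to one, $q'=0$, and a fixed $K$ so large that the exceptional probability is at most $1/4$. The sum in (4.2) is at most $\Gamma_n$. Moreover, $|\mathbb G_n(0)|\le1$ with probability at least $3/4$. Hence $\|\mathbb G_n\|\le A\Gamma_n$ with probability at least $1/2$. The variance bound turns this into $\mathbb E\|\mathbb G_n\|\le A\Gamma_n$.

**Lower bound.** Take $\mathcal I_m=\{2^{m-1},\dots,2^m-1\}$ for $1\le m\le\ell$, where $\ell$ is the largest integer for which $L=2^\ell-1$ satisfies $16^{Ld}\le n^{1/8}$. Thus $2^\ell\asymp\log n$.

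Put $\Omega_m=\omega(16^{-2^m})$ for $m\le\ell$, and $\Omega_{\ell+1}=0$. Define
$$\delta_m=\Omega_m-\Omega_{m+1},\qquad w_m=\frac\kappa2\sum_{l=m}^\ell2^{-(l-m)}\delta_l,$$
where $\kappa=\min(1,b,M/A_1)$. Then $w_{m+1}\le2w_m$ and $\sum_{m'\ge m}w_{m'}\le\kappa\Omega_m$, so (4.3) holds. Moreover, $w_\ell=\kappa\Omega_\ell/2\ge cn^{-1/8}$, whence $\tau_L\ge n^{-1/3}$ for large $n$.

Apply Proposition 4.3 conditionally on the sample, with independent Rademacher marks and $N(q)=\{i:Y_i\le q(X_i)\}$. The bands in condition (a) lie in $S\times[-b,b]$, so Lemma 4.4 verifies that condition with probability tending to one. By desymmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6),
$$2\,\mathbb E\|\mathbb G_n\|+1\ge c\sum_{m=1}^\ell2^{3m/4}w_m^{1/2}.$$

It remains to compare this sum with $\Gamma_n$. Split $\Gamma_n$ at the indices $k=2^{m+2}$, $1\le m\le\ell$. Using $\Omega_1\ge2^{-8}$ for the first piece and $\log_2n\le A2^\ell$ for the last, we get
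$$\Gamma_n\le A\sum_{m=1}^\ell2^{3m/4}\Omega_m^{1/2}\le A\sum_{m=1}^\ell2^{3m/4}\sum_{l=m}^\ell\delta_l^{1/2}\le A\sum_{l=1}^\ell2^{3l/4}w_l^{1/2}.$$
Thus $2\,\mathbb E\|\mathbb G_n\|+1\ge c\Gamma_n$. The additive constant can be absorbed, since $\mathbb E\|\mathbb G_n\|\ge\mathbb E|\mathbb G_n(0)|\ge c$ for large $n$.

**The Donsker criterion.** If (4.1) fails, then $\mathbb E\|\mathbb G_n\|\to\infty$ while the variance stays bounded. So $\|\mathbb G_n\|\to\infty$ in probability, and the class is not Donsker.

If (4.1) holds, then $\omega(0+)=0$. The sum in (4.2) is at most
$$\sum_{l\ge1}l^{-1/4}\omega(2^{-(K+l-1)})^{1/2},$$
which tends to zero as $K\to\infty$, by dominated convergence. Choosing first $K$ large and then $\|q-q'\|_\infty$ small in Proposition 4.2, we see that $\mathbb G_n$ is asymptotically uniformly equicontinuous in probability on the compact set $\mathcal C_M^\omega$. Its finite-dimensional distributions converge by the central limit theorem. The class is therefore Donsker (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7). ∎
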